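\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\convd}{\xrightarrow{d}}
\newcommand{\convp}{\xrightarrow{p}}

\begin{document}

\begin{center}
{\large\bfseries PPML with Arbitrary Tails or Unequal Country Sizes:\\
When It Is Consistent and What Its Limit Is\par}
\vspace{1em}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Egger, Ji and Wang (2026) derive a stable limit for the two-way fixed-effect Poisson pseudo-maximum likelihood (PPML) estimator. They assume a Pareto tail with index $\alpha\in(1,2)$ and countries of comparable size. We lift each restriction. With comparable sizes and i.i.d.\ shocks of any law, PPML is consistent if and only if the truncated mean of the shock is slowly varying, so a finite mean is not needed. Its sandwich $t$-statistic is then asymptotically standard normal if and only if the shock lies in the Gaussian domain of attraction. We find the limit of the estimator for every $\alpha\in(0,2)$. At $\alpha=1$ its coordinates are Cauchy, with rate $\log n$ under a Pareto tail. Below one, the estimator itself converges to a random point whose support is the whole parameter space. For $\alpha>1$ we allow any country sizes whose largest share vanishes, including Zipf's law. The main tool is an expansion of PPML with a quadratic remainder that requires no moments.
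\end{abstract}

\section{Introduction}

Gravity equations for trade, migration and investment are usually fitted by the PPML estimator of \citet{SST}, with exporter and importer fixed effects. \citet{EJW}, henceforth EJW, document that these flows have very heavy tails and work out the consequences. Take $N$ countries, $n=N(N-1)$ flows, and i.i.d.\ multiplicative shocks with $\Pr(\eps>t)\sim ct^{-\alpha}$. Their Theorem~1 states that if $\alpha\in(1,2)$ and the fixed effects are bounded, then PPML converges at rate $n^{1-1/\alpha}$ to a stable law and the sandwich $t$-statistic has a non-normal limit.

Both hypotheses are restrictive in the data that motivate the theorem. EJW's residual-based estimates of $\alpha$ fall on both sides of one, and the theorem does not say whether PPML is even consistent for $\alpha\le1$. Country sizes differ by orders of magnitude, which bounded fixed effects describe poorly. There is also a technical obstacle at $\alpha=1$. EJW's argument shows that the fixed-effect errors are small on average, and at $\alpha=1$ they need not be: under a Pareto tail, the fitted share of a given pair in world trade is asymptotically one quarter of its structural share.

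We make three contributions. First, we prove an expansion of PPML and of its sandwich variance that uses no moment or tail condition (Theorem~\ref{thm:exp}). The remainder of the estimator is the square of the scale of the linear term. With comparable sizes, it is of the order of the Herfindahl index of the observed flows, whatever the law of the shock.

Second, for comparable sizes we determine exactly when PPML works. It is consistent if and only if $\E\min(\eps,t)$ is slowly varying in $t$ (Theorem~\ref{thm:cons}). We obtain its limit for every regularly varying tail with $\alpha\in(0,2)$ (Theorem~\ref{thm:limit}). This contains EJW's limit as a special case and adds two regimes, a Cauchy limit at $\alpha=1$ and a random limit without consistency for $\alpha<1$. Among the laws for which PPML is consistent, the sandwich $t$-statistic is asymptotically standard normal exactly on the Gaussian domain of attraction (Theorem~\ref{thm:dan}).

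Third, we drop the bound on the fixed effects and ask only that the largest country share vanish (Theorem~\ref{thm:size}). For $\alpha\in(1,2)$ the estimation error is then of the order of the $\ell_\alpha$ norm of the structural shares. Under Zipf's law this is $(\log N)^{-2}$.

\paragraph{Literature.}
The paper draws on three lines of work.

The first is the asymptotic theory of fixed-effect gravity estimators. \citet{FVW}, \citet{Joch} and \citet{WZ} work with finite variances. EJW is the closest paper, and we take from it the model, the question and the stable limit for $\alpha\in(1,2)$. Its first version also imposes a high-level condition on the profiling error, which it verifies for non-spiked covariates. We need neither condition. The revised version no longer lists the high-level condition in its Assumption~1, so we claim no credit for removing it. Both versions require $\alpha\in(1,2)$, an asymptotically exact power tail and bounded fixed effects.

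The second is entropic optimal transport. PPML reproduces the observed margins \citep{Fally}, so profiling out the fixed effects is a matrix scaling problem \citep{Sink}, and PPML itself is an inverse transport estimator \citep{DG,GH}. We borrow from \citet{RS} the idea of working with bounded potentials and using strong concavity in the $L^2$ norms of the empirical margins. \citet{APP} use this idea to obtain a root-$n$ rate for the inverse problem under i.i.d.\ sampling of pairs. \citet{Landa} and \citet{DLP} study the scaling of random matrices with bounded or sub-exponential entries. Here we need a second-order bound, without moments, for margins that may stay far from their targets.

The third is the theory of self-normalized sums. For a randomly weighted average, the counterparts of our dichotomies go back to \citet{Brei}, \citet{LMRS}, \citet{OB} and \citet{GGM}; see also \citet{MZ}. We establish them for a nonlinear estimator with $2N$ nuisance parameters. The necessity half of Theorem~\ref{thm:cons} and the case $\alpha<1$ do not reduce to weighted averages, because the linear approximation breaks down there.

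\paragraph{Organization.}
Section~\ref{sec:dgp} sets out the model. Section~\ref{sec:main} gives the expansion and its consequences for arbitrary tails. Section~\ref{sec:size} treats unequal country sizes, and Section~\ref{sec:concl} concludes. Appendix~\ref{app} contains the proofs.

\section{The Data-Generating Process}\label{sec:dgp}

\subsection{The Gravity Model and the Estimator}

Index the $n=N(N-1)$ directed pairs, or cells, by $\ell=(i,j)$ with $i\ne j$. Flows are
\begin{equation}
y_{ij}=\mu_{ij}\eps_{ij},\qquad
\mu_{ij}=\exp(x_{ij}'\beta_0+\phi^{\rm ex}_i+\phi^{\rm im}_j),\qquad \eps_{ij}\ge0 .
\end{equation}
The covariates $x_{ij}\in\R^p$ and the fixed effects are deterministic and may change with $N$. They may, for instance, solve a general-equilibrium model as in EJW. The parameter $\beta_0$ is interior to a compact convex set $\B$. If the shocks are i.i.d.\ with infinite mean, then $\mu_\ell$ is the scale of $y_\ell$, and $\beta_0$ measures the effect of the covariates on every positive quantile.

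The unit of measurement affects neither the estimator nor its sandwich variance, so we normalize $\sum_\ell\mu_\ell=n$. The structural and observed shares are
\[
\pi_\ell=\mu_\ell/n,\qquad \hat\pi_\ell=y_\ell\Big/\sum_{\ell'}y_{\ell'} .
\]
Their row sums are $P_i$ and $\hat P_i$, and their column sums are $Q_j$ and $\hat Q_j$. Call an array \emph{additive} if it has the form $a_i+b_j$. Let $\tilde x_\ell$ be the residual from the $\pi$-weighted least-squares fit of $x_\ell$ by additive arrays, and put
\[
\kappa_\ell=\mu_\ell\tilde x_\ell,\qquad H_n=\sum_\ell\pi_\ell\tilde x_\ell\tilde x_\ell' .
\]
Every row and every column of $(\kappa_{ij})$ sums to zero.

The PPML estimator $\hat\beta$ is any measurable maximizer over $\B$ of the finite concave function
\begin{equation}\label{eq:M}
M_n(\beta)=\sup_{a,b\in\R^N}\sum_{i\ne j}\bigl\{\hat\pi_{ij}(x_{ij}'\beta+a_i+b_j)-\exp(x_{ij}'\beta+a_i+b_j)\bigr\}.
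\end{equation}
Rows and columns with no positive flow are deleted, which leaves $M_n$ unchanged, and their fitted shares are zero. When the supremum is attained, write $\gamma_{ij}(\beta)=\exp(x_{ij}'\beta+a_i+b_j)$ for the fitted shares and $\hat x_\ell(\beta)$ for the residual of $x_\ell$ from the $\gamma(\beta)$-weighted additive fit. With $\hat\gamma=\gamma(\hat\beta)$ and $\hat x=\hat x(\hat\beta)$, the usual heteroskedasticity-robust variance is
\[
\hat V=\hat H^{-1}\hat\Sigma\hat H^{-1},\qquad
\hat H=\sum_\ell\hat\gamma_\ell\hat x_\ell\hat x_\ell',\qquad
\hat\Sigma=\sum_\ell(\hat\pi_\ell-\hat\gamma_\ell)^2\hat x_\ell\hat x_\ell' .
\]
The $t$-statistic is $\hat t_k=(\hat\beta_k-\beta_{0,k})/\hat V_{kk}^{1/2}$. The score covariance in levels is $\hat\Omega_n=n^{-1}(\sum_\ell y_\ell)^2\hat\Sigma$. Undefined statistics are given arbitrary values.

\subsection{Stochastic Specification}

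\begin{assumption}[Design]\label{ass:design}
There are constants $0<c\le C<\infty$ such that, for all large $N$:
\begin{enumerate}
\item[(a)] (\emph{Bounded covariates}) $\|x_\ell\|\le C$ for all $\ell$.
\item[(b)] (\emph{Identification}) $\lambda_{\min}(H_n)\ge c$.
\item[(c)] (\emph{No dominant country}) $\rho_n:=\max_i\max(P_i,Q_i)\to0$.
\end{enumerate}
\end{assumption}

Assumption~\ref{ass:design} does not bound the fixed effects. We say that \emph{sizes are comparable} if, in addition, $c\le\mu_\ell\le C$ for all $\ell$. This is the setting of EJW, and it implies (c).

\begin{assumption}[Shocks]\label{ass:shock}
With $z_\ell=\pi_\ell(\eps_\ell/b_n-1)$, one of the following holds.
\begin{enumerate}
\item[(E)] (\emph{Exchangeable shocks}) Sizes are comparable. The $n$ shocks are exchangeable, and their average $\bar\eps$ is positive with probability approaching one. In this case
\[
b_n=\bar\eps,\qquad \sigma_n^2=\sum_\ell(\eps_\ell-\bar\eps)^2\Big/\Bigl(\sum_\ell\eps_\ell\Bigr)^2 .
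\]
\item[(I)] (\emph{Independent shocks}) The shocks are independent. There are positive constants $b_n$ and $\sigma_n\to0$ such that $\sum_\ell g_\ell z_\ell=O_p(\sigma_n)$ for every deterministic triangular array with $|g_\ell|\le1$.
\end{enumerate}
\end{assumption}

Case (E) covers i.i.d.\ shocks with any law other than the point mass at zero. Case (I) allows unequal sizes and unequal laws, and asks only that weighted averages obey a weak law at some rate. In both cases the laws may change with $N$. For random $\sigma_n$, the statement $X_n=O_p(\sigma_n^d)$ means that $\limsup_n\Pr(\|X_n\|>K\sigma_n^d)\to0$ as $K\to\infty$.

\section{PPML under Arbitrary Tails}\label{sec:main}

\subsection{An Expansion without Moments}

\begin{theorem}[Expansion of PPML and of the sandwich]\label{thm:exp}
Suppose Assumptions~\ref{ass:design} and~\ref{ass:shock} hold.
\begin{enumerate}
\item[(i)] \emph{(Estimator)} $\hat\beta-\beta_0=O_p(\sigma_n)$ and
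\begin{equation}\label{eq:exp}
\hat\beta-\beta_0=H_n^{-1}\sum_\ell z_\ell\tilde x_\ell+O_p(\sigma_n^2).
\end{equation}
\item[(ii)] \emph{(Sandwich)} If $\sigma_n\convp0$, then
\[
\hat H=H_n+O_p(\sigma_n),\qquad
\hat\Sigma=\sum_\ell z_\ell^2\tilde x_\ell\tilde x_\ell'+O_p\bigl(\sigma_n^2(\sigma_n+\sqrt{\rho_n})\bigr).
\]
\end{enumerate}
\end{theorem}

In case (E), $\sigma_n^2\le C\sum_\ell\hat\pi_\ell^2$. The estimation error is therefore at most of the order of the square root of the Herfindahl index of the flows, and the remainder in \eqref{eq:exp} is at most of the order of the index. Under EJW's tail condition the remainder is smaller than the linear term by the factor $n^{-(1-1/\alpha)}$.

The proof does not compare the fitted shares with $\pi_{ij}$. It compares them with
\begin{equation}\label{eq:omega}
\omega_{ij}=\pi_{ij}\,\frac{\hat P_i}{P_i}\,\frac{\hat Q_j}{Q_j},
\end{equation}
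which already contains the errors in the margins, however large they are. What remains is controlled by finitely many polynomials in $\hat\pi-\pi$ with bounded coefficients.

\subsection{Consistency}

In the rest of this section, Assumption~\ref{ass:design} holds, sizes are comparable, and the shocks are i.i.d.\ with a fixed nondegenerate law $F$ on $[0,\infty)$. Write
\[
\bar F(t)=\Pr(\eps>t),\qquad m(t)=\E\min(\eps,t)=\int_0^t\bar F(u)\,du .
\]

\begin{theorem}[Exact condition for consistency]\label{thm:cons}
The following are equivalent:
\begin{enumerate}
\item[(i)] $\hat\beta\convp\beta_0$;
\item[(ii)] $m$ is slowly varying, that is, $t\bar F(t)/m(t)\to0$ as $t\to\infty$;
\item[(iii)] $\max_\ell\hat\pi_\ell\convp0$.
\end{enumerate}
\end{theorem}

Condition (ii) holds for every law with a finite mean and for every regularly varying tail of index one. It fails when $\alpha<1$. It does not involve the design, so no choice of covariates satisfying Assumption~\ref{ass:design} restores consistency when it fails.

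\subsection{The Limiting Distribution}

Let $\nu(dr)=\alpha r^{-\alpha-1}dr$ on $(0,\infty)$. For $\alpha\in[1,2)$, a finite measure $\Gamma$ on the unit sphere of $\R^p$ and $\tau\in\R^p$, define a random vector $S$ and a random positive semidefinite matrix $\Xi$ by
\begin{equation}\label{eq:cf}
\log\E\,e^{\ii u'S+\ii\operatorname{tr}(B\Xi)}
=\iint\bigl\{e^{\ii ru'\theta+\ii r^2\theta'B\theta}-1-\ii\,c_\alpha(r)\,u'\theta\bigr\}\,\nu(dr)\,\Gamma(d\theta)-\ii u'\tau
\end{equation}
for $u\in\R^p$ and symmetric $B$. For $\alpha>1$ we take $c_\alpha(r)=r$ and $\tau=0$. For $\alpha=1$ we take $c_1(r)=r\wedge1$. Thus $S$ is $\alpha$-stable and $\Xi$ is $\alpha/2$-stable.

For $\alpha<1$ the limit solves an infinite PPML problem. Let $\Upsilon_1<\Upsilon_2<\cdots$ be the arrival times of a unit-rate Poisson process, and let $W_i=\Upsilon_i^{-1/\alpha}/\sum_j\Upsilon_j^{-1/\alpha}$. These are the Poisson--Dirichlet weights. Given a bounded array $(X_{ij})_{i,j\ge1}$ in $\R^p$, independent of the weights, put
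\begin{equation}\label{eq:Minf}
M_\infty(\beta)=\sup_{f,g}\Bigl\{\sum_iW_i(X_{ii}'\beta+f_i+g_i)-\sum_{i,j}W_iW_j\exp(X_{ij}'\beta+f_i+g_j)\Bigr\},
\end{equation}
where $f$ and $g$ range over bounded sequences.

\begin{theorem}[Limit of PPML for every $\alpha\in(0,2)$]\label{thm:limit}
Let $\bar F(t)=t^{-\alpha}\mathcal L(t)$, with $\mathcal L$ any slowly varying function, and let $n\bar F(a_n)\to1$.
\begin{enumerate}
\item[(i)] \emph{(Stable and Cauchy limits)} Let $\alpha\in[1,2)$. Suppose $H_n\to H$ and $n^{-1}\sum_\ell\|\kappa_\ell\|^\alpha\delta_{\kappa_\ell/\|\kappa_\ell\|}\Rightarrow\Gamma$. If $\alpha=1$, suppose also that $n^{-1}\sum_\ell\kappa_\ell\log\|\kappa_\ell\|\to\tau$. Cells with $\kappa_\ell=0$ are omitted from both sums. Then $r_n:=n\,m(a_n)/a_n\to\infty$,
\begin{equation}\label{eq:joint}
\bigl(r_n(\hat\beta-\beta_0),\;r_n^2\hat V\bigr)\convd\bigl(H^{-1}S,\;H^{-1}\Xi H^{-1}\bigr),
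\end{equation}
and $na_n^{-2}\hat\Omega_n\convd\Xi$. For each $k$, $\hat t_k$ converges in distribution to $[H^{-1}S]_k/[H^{-1}\Xi H^{-1}]_{kk}^{1/2}$, which is not standard normal. If $\alpha=1$, each coordinate of $H^{-1}S$ has a Cauchy law, possibly with nonzero location.

\item[(ii)] \emph{(Random limit)} Let $\alpha\in(0,1)$. Draw cells $(I_1,J_1),(I_2,J_2),\dots$ independently with probabilities proportional to $\mu_\ell^\alpha$, and set $x_{ii}=0$. Suppose the finite-dimensional distributions of $(x_{I_iJ_j})_{i,j\ge1}$ converge to those of $(X_{ij})$. Then $M_\infty$ almost surely has a unique maximizer $\beta^\ast$ on $\B$, and
\[
\hat\beta\convd\beta^\ast .
\]
The support of the law of $\beta^\ast$ is all of $\B$.
\end{enumerate}
\end{theorem}

The convergence conditions on the design serve only to name the limit. By compactness, every subsequence has a further subsequence along which they hold. If $\alpha\in(1,2)$ and $\E\eps=1$, then $r_n\sim n/a_n$. Part (i) with convergent $\mathcal L$ then gives the four limits in EJW's Theorem~1.

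\begin{remark}[The boundary $\alpha=1$]\label{rem:one}
Let $\bar F(t)\sim1/t$. Then $r_n\sim\log n$, so halving the estimation error requires squaring the number of countries. The fitted shares are not consistent in this case. The truncation argument in Appendix~\ref{app:limit} gives $\sum_jy_{ij}=(1+o_p(1))\,nP_i\log N$ for a given row, but $\sum_\ell y_\ell=(1+o_p(1))\,n\log n$. Hence $\hat P_i/P_i\convp1/2$, and likewise for a column. By \eqref{eq:omega} and \eqref{eq:fit} below, $\hat\gamma_{ij}/\pi_{ij}\convp1/4$ for any given pair. Nevertheless $\hat\beta$ is consistent and $\hat H\convp H$.
\end{remark}

\subsection{When Is the Sandwich Valid?}

A nondegenerate variable $Y$ lies in the Gaussian domain of attraction if $\E[Y^2\1\{|Y|\le t\}]$ is slowly varying. This class contains all laws with finite variance and all nonnegative laws with a regularly varying tail of index two.

\begin{theorem}[Exact condition for standard inference]\label{thm:dan}
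Fix $k$, and suppose the empirical distribution of the numbers $[H_n^{-1}\kappa_\ell]_k$ converges weakly. Then $\hat\beta\convp\beta_0$ and $\hat t_k\convd\mathcal N(0,1)$ hold together if and only if $F$ lies in the Gaussian domain of attraction.
\end{theorem}

The failure that EJW find for Pareto tails therefore occurs for every law outside the Gaussian domain, whether or not its tail is regularly varying. Infinite variance alone does not cause it.

\section{PPML with Unequal Country Sizes}\label{sec:size}

We now drop comparability. Write $\|\pi\|_\alpha=(\sum_\ell\pi_\ell^\alpha)^{1/\alpha}$ and $w_\ell=\pi_\ell\tilde x_\ell/\|\pi\|_\alpha$, with $w_{ij}=0$ when $i$ or $j$ exceeds $N$.

\begin{theorem}[Unbounded fixed effects]\label{thm:size}
Suppose Assumption~\ref{ass:design} holds and the shocks are independent with mean one.
\begin{enumerate}
\item[(i)] \emph{(Consistency)} If the shocks are uniformly integrable, then $\hat\beta\convp\beta_0$.
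\item[(ii)] \emph{(Rate)} If $\Pr(\eps_\ell>t)\le Ct^{-\alpha}$ for all $\ell$, $N$ and $t>0$, where $\alpha\in(1,2)$, then Theorem~\ref{thm:exp} holds with $b_n=1$ and $\sigma_n=\|\pi\|_\alpha$.
\end{enumerate}
Suppose further that the shocks are i.i.d.\ with $\bar F(t)\sim c_\ast t^{-\alpha}$, where $c_\ast>0$ and $\alpha\in(1,2)$, and that $H_n\to H$. Put $r_n=1/\|\pi\|_\alpha$.
\begin{enumerate}
\item[(iii)] \emph{(Stable limit)} If $\max_\ell\|w_\ell\|\to0$ and $c_\ast\sum_\ell\|w_\ell\|^\alpha\delta_{w_\ell/\|w_\ell\|}\Rightarrow\Gamma$, then \eqref{eq:joint} holds with $(S,\Xi)$ given by \eqref{eq:cf}.
\item[(iv)] \emph{(Granular limit)} If $\sum_\ell\|w_\ell-w_\ell^\infty\|^\alpha\to0$ for a fixed infinite array $w^\infty$, then \eqref{eq:joint} holds with $S=\sum_\ell(\eps_\ell-1)w_\ell^\infty$ and $\Xi=\sum_\ell(\eps_\ell-1)^2w_\ell^\infty(w_\ell^\infty)'$.
\end{enumerate}
\end{theorem}

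\begin{remark}[Power-law sizes]
Suppose $\pi_{ij}$ is proportional to $(ij)^{-s}$ up to bounded factors, with $s\in[0,1]$. Then $\rho_n\to0$ and $\|\pi\|_\alpha\asymp(\sum_{i\le N}i^{-s\alpha})^{2/\alpha}(\sum_{i\le N}i^{-s})^{-2}$, so
\[
\|\pi\|_\alpha\asymp
\begin{cases}
N^{-2(1-1/\alpha)}, & s<1/\alpha,\\
N^{-2(1-1/\alpha)}(\log N)^{2/\alpha}, & s=1/\alpha,\\
N^{-2(1-s)}, & 1/\alpha<s<1,\\
(\log N)^{-2}, & s=1\quad\text{(Zipf's law)}.
\end{cases}
\]
Along subsequences, part (iii) applies for $s\le1/\alpha$, and part (iv) applies for $s>1/\alpha$ by dominated convergence. These rates are exact whenever $\sum_\ell\|w_\ell\|^\alpha$ stays away from zero. In that case EJW's rate holds precisely for $s<1/\alpha$. For $s>1/\alpha$ the limit depends on the whole law of the shock and not only on its tail. The last line is a two-way analogue of the logarithmic rate of \citet{Gab}.
\end{remark}

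\section{Conclusion}\label{sec:concl}

With comparable country sizes and i.i.d.\ shocks, PPML is consistent exactly when the largest flow is a vanishing share of the total. Standard inference needs more, namely a shock in the Gaussian domain of attraction. For regularly varying tails the limit is stable above $\alpha=1$, Cauchy at $\alpha=1$ and random below it. Unequal sizes preserve consistency under a finite mean but can make convergence logarithmic.

We have not derived the limit of the $t$-statistic for $\alpha<1$, and we have not studied resampling. Remark~\ref{rem:one} shows that resampling needs care at $\alpha=1$. With EJW's default of $N^{0.7}$ countries per subsample, the ratio of the subsample rate to the full-sample rate tends to $0.7$, whereas their recentering argument needs it to tend to zero.

\appendix
\numberwithin{equation}{section}

\section{Proofs}\label{app}

\subsection{Notation and Proof of Theorem~\ref{thm:exp}}

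\noindent\textbf{Notation.}
The letters $c$ and $C$ denote positive constants that do not depend on $N$ and may change from line to line. For a probability vector $P$, write $\|a\|_P^2=\sum_iP_ia_i^2$. The unweighted Euclidean norm of an array is $\|\cdot\|_2$. A \emph{table} is a nonnegative array on the cells with total one. A \emph{form of degree $d$} is a polynomial
\[
\Psi(v)=\sum_{\ell_1,\dots,\ell_d}g_{\ell_1\dots\ell_d}\,v_{\ell_1}\cdots v_{\ell_d}
\]
whose coefficients are deterministic and bounded uniformly in the indices and in $N$. Karamata's theorem and the uniform convergence theorem are used as in \citet[Chapter~1]{BGT}. The lemmas are proved in Appendix~\ref{app:lemmas}. Only Lemma~\ref{lem:tilt} relies on Theorem~\ref{thm:exp}, and it is not used in the proof of that theorem.

Take $N$ so large that $\rho_n\le1/8$. Let $\chi_{ij}=\pi_{ij}/(P_iQ_j)$ and $\chi_{ii}=0$, so that $\omega_{ij}=\hat P_i\hat Q_j\chi_{ij}$. Lemma~\ref{lem:scale} gives $c\le\chi_{ij}\le C$ for $i\ne j$, and Lemma~\ref{lem:fit} then gives $\|\tilde x_\ell\|\le C$. By construction,
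\begin{equation}\label{eq:orth}
\sum_jQ_j\chi_{ij}=\sum_iP_i\chi_{ij}=1,\qquad
\sum_jQ_j\chi_{ij}\tilde x_{ij}=\sum_iP_i\chi_{ij}\tilde x_{ij}=0 .
\end{equation}
Put $\Delta=\hat\pi-\pi$ and $Z=\sum_\ell z_\ell$. Since $\hat\pi=(\pi+z)/(1+Z)$,
\begin{equation}\label{eq:Dz}
\Delta=\frac{z-Z\pi}{1+Z}=z-Z\hat\pi .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Step~1 bounds a single random quantity $D$. Steps~2--5 bound the fitted shares, the score and Hessian, the estimator and the sandwich in terms of $D$.

\emph{Step 1: A measure of the noise.} Let $\xi_{ij}=\chi_{ij}(1,\tilde x_{ij}')'$ and
\[
U_i=\Bigl\|\sum_j\xi_{ij}(\hat Q_j-Q_j)\Bigr\|,\qquad
\tilde U_j=\Bigl\|\sum_i\xi_{ij}(\hat P_i-P_i)\Bigr\| .
\]
These are at most $C$. By \eqref{eq:orth},
\begin{equation}\label{eq:U}
\Bigl|\sum_j\hat Q_j\chi_{ij}-1\Bigr|\le U_i,\qquad
\Bigl\|\sum_j\hat Q_j\chi_{ij}\tilde x_{ij}\Bigr\|\le U_i,
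\end{equation}
and the same holds for columns with $\tilde U_j$. Let $D$ be the largest of the nine numbers
\begin{gather*}
\Bigl\|\sum_\ell\Delta_\ell\tilde x_\ell\Bigr\|,\quad \|\Delta\|_2,\quad\|\hat P-P\|_2,\quad\|\hat Q-Q\|_2,\quad\|U\|_{\hat P},\quad\|\tilde U\|_{\hat Q},\\
\Bigl\|\sum_\ell\omega_\ell\tilde x_\ell\Bigr\|^{1/2},\qquad
\Bigl\|\sum_\ell\omega_\ell\tilde x_\ell\tilde x_\ell'-H_n\Bigr\|,\qquad
\Bigl(\sum_{i\ne j}\Delta_{ij}^2(U_i^2+\tilde U_j^2)\Bigr)^{1/4}.
\end{gather*}
Each is built, coordinate by coordinate, from forms in $\Delta$. The sum in the first is linear, and the squares of the next three are quadratic. Each $U_i^2$ is a quadratic form with coefficients bounded uniformly in $i$. Hence
\[
\|U\|_{\hat P}^2=\sum_iP_iU_i^2+\sum_{i\ne j}\Delta_{ij}U_i^2
\]
is a quadratic plus a cubic form, and so is $\|\tilde U\|_{\hat Q}^2$. By \eqref{eq:orth},
\[
\sum_\ell\omega_\ell\tilde x_\ell=\sum_{i\ne j}(\hat P_i-P_i)(\hat Q_j-Q_j)\chi_{ij}\tilde x_{ij}
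\]
is quadratic. The matrix in the eighth number is a linear plus a quadratic form, and the sum in the ninth is quartic. Since $\sigma_n$ is bounded, Lemma~\ref{lem:forms} gives
\begin{equation}\label{eq:D}
D=O_p(\sigma_n),\qquad Z=O_p(\sigma_n),\qquad\|z\|_2=O_p(\sigma_n).
\end{equation}
Unless stated otherwise, assume from now on that $D\le c_0$. The constant $c_0\le1/8$ is chosen in Step~4.

\emph{Step 2: The fitted shares.} All entries of $\hat P$ and $\hat Q$ are at most $\rho_n+D\le1/4$. Fix $\beta\in\B$ and put $\delta=\|\beta-\beta_0\|$. By Lemma~\ref{lem:scale}, the table $\gamma(\beta)$ exists, has margins $\hat P$ and $\hat Q$, and can be written
\[
\gamma_{ij}(\beta)=\omega_{ij}\exp\{x_{ij}'(\beta-\beta_0)+f_i+g_j\},\qquad|f_i+g_j|\le C\quad(i\ne j).
\]
Normalize $\sum_j\hat Q_jg_j=0$, and write $e^{f_i+g_j}-1=\lambda_{ij}(f_i+g_j)$ with $c\le\lambda_{ij}\le C$. The row constraint and \eqref{eq:U} give
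\begin{equation}\label{eq:row}
\Bigl|\sum_{j\ne i}\hat Q_j\chi_{ij}\lambda_{ij}(f_i+g_j)\Bigr|\le U_i+C\delta,
\end{equation}
and the columns satisfy the analogous bound. Multiply the sum in \eqref{eq:row} by $\hat P_if_i$ and its column analogue by $\hat Q_jg_j$, and add over all rows and columns. By the Cauchy--Schwarz inequality,
\[
\sum_{i\ne j}\omega_{ij}\lambda_{ij}(f_i+g_j)^2\le(D+C\delta)\bigl(\|f\|_{\hat P}+\|g\|_{\hat Q}\bigr).
\]
Lemma~\ref{lem:fit}(i) therefore yields
\begin{equation}\label{eq:fg}
\|f\|_{\hat P}+\|g\|_{\hat Q}\le C(D+\delta).
\end{equation}
The coefficient of $f_i$ in \eqref{eq:row} is at least $c(1-\hat Q_i)\ge3c/4$. So \eqref{eq:row} and \eqref{eq:fg} give $|f_i|\le C(U_i+D+\delta)$, and likewise for $g_j$. Thus
\begin{equation}\label{eq:fit}
|\gamma_{ij}(\beta)-\omega_{ij}|\le C\omega_{ij}E_{ij},\qquad E_{ij}:=U_i+\tilde U_j+D+\delta .
\end{equation}
Note that $E_{ij}\le C$ and $\sum_{i,j}\hat P_i\hat Q_jE_{ij}^2\le C(D+\delta)^2$.

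\emph{Step 3: Score and Hessian.} By Lemma~\ref{lem:fit}(i), the Hessian in the fixed effects is nonsingular under our normalization. The implicit function theorem shows that $M_n$ is smooth, with
\[
\nabla M_n(\beta)=\sum_\ell\{\hat\pi_\ell-\gamma_\ell(\beta)\}\tilde x_\ell,\qquad
-\nabla^2M_n(\beta)=\sum_\ell\gamma_\ell(\beta)\hat x_\ell(\beta)\hat x_\ell(\beta)' .
\]
We could replace $x$ by $\tilde x$ in the gradient because $\hat\pi$ and $\gamma(\beta)$ have the same margins. At $\beta_0$ we have $\gamma_{ij}=\omega_{ij}\{1+f_i+g_j+O((f_i+g_j)^2)\}$. By \eqref{eq:U} and \eqref{eq:fg},
\[
\Bigl\|\sum_\ell\gamma_\ell(\beta_0)\tilde x_\ell\Bigr\|
\le D^2+\sum_i\hat P_i|f_i|U_i+\sum_j\hat Q_j|g_j|\tilde U_j+C\bigl(\|f\|_{\hat P}^2+\|g\|_{\hat Q}^2\bigr)\le CD^2 .
\]
Since $\sum_\ell\pi_\ell\tilde x_\ell=0$, it follows that
\begin{equation}\label{eq:score}
\nabla M_n(\beta_0)=\sum_\ell\Delta_\ell\tilde x_\ell+O(D^2).
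\end{equation}
For general $\beta$, the difference $\tilde x-\hat x(\beta)$ is the $\gamma(\beta)$-weighted additive fit of $\tilde x$. By \eqref{eq:U} and \eqref{eq:fit}, the $\gamma(\beta)$-weighted mean of $\tilde x$ is $O(U_i+D+\delta)$ in row $i$ and $O(\tilde U_j+D+\delta)$ in column $j$. Lemma~\ref{lem:fit}(ii) gives
\begin{equation}\label{eq:xhat}
\|\hat x_{ij}(\beta)-\tilde x_{ij}\|\le CE_{ij}.
\end{equation}
Combining \eqref{eq:fit} and \eqref{eq:xhat},
\begin{equation}\label{eq:hess}
-\nabla^2M_n(\beta)=\sum_\ell\omega_\ell\tilde x_\ell\tilde x_\ell'+O\Bigl(\sum_{i,j}\hat P_i\hat Q_jE_{ij}\Bigr)=H_n+O(D+\delta).
\end{equation}

\emph{Step 4: The estimator.} By \eqref{eq:hess} there are constants $\delta_0,c_1>0$ such that the ball of radius $\delta_0$ about $\beta_0$ lies in $\B$ and, for all small $c_0$, $-\nabla^2M_n\succeq c_1I$ on this ball. On its boundary, $M_n(\beta)-M_n(\beta_0)\le CD\delta_0-c_1\delta_0^2/2$, which is negative once $c_0$ is small. By concavity $\hat\beta$ lies inside the ball. Hence $\nabla M_n(\hat\beta)=0$ and $\|\hat\beta-\beta_0\|\le CD$. Integrating \eqref{eq:hess} from $\beta_0$ to $\hat\beta$ and using \eqref{eq:score},
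\[
\Bigl\|\hat\beta-\beta_0-H_n^{-1}\sum_\ell\Delta_\ell\tilde x_\ell\Bigr\|\le CD^2 .
\]
The left side is always bounded, so the inequality also holds for $D>c_0$ after enlarging $C$. By \eqref{eq:Dz}, $\sum_\ell z_\ell\tilde x_\ell=(1+Z)\sum_\ell\Delta_\ell\tilde x_\ell$. Part (i) now follows from \eqref{eq:D}.

\emph{Step 5: The sandwich.} If $\sigma_n\convp0$, then $D\le c_0$ with probability approaching one. Take $\beta=\hat\beta$, so that $\delta\le CD$. The claim for $\hat H$ is \eqref{eq:hess}. Each of $\|P\|_2$, $\|Q\|_2$ and $\|\pi\|_2$ is at most $\sqrt{\rho_n}$. Therefore
\begin{align*}
\|\omega-\pi\|_2&\le C\bigl(\|\hat P-P\|_2\|\hat Q\|_2+\|P\|_2\|\hat Q-Q\|_2\bigr)\le CD(\sqrt{\rho_n}+D),\\
\|\hat\gamma-\omega\|_2^2&\le C(\rho_n+D)^2\sum_{i,j}\hat P_i\hat Q_jE_{ij}^2\le CD^2(\rho_n+D)^2 .
\end{align*}
Set $\hat x=\tilde x$ on deleted rows and columns. By \eqref{eq:Dz},
\[
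(\hat\pi_\ell-\hat\gamma_\ell)\hat x_\ell-z_\ell\tilde x_\ell
=\Delta_\ell(\hat x_\ell-\tilde x_\ell)-(\hat\gamma_\ell-\pi_\ell)\hat x_\ell-Z\hat\pi_\ell\tilde x_\ell .
\]
The first array on the right has Euclidean norm at most $CD^2$, by \eqref{eq:xhat} and the definition of $D$. The other two have norm at most $C(D+|Z|)(\sqrt{\rho_n}+D)$. The claim for $\hat\Sigma$ follows from \eqref{eq:D} and the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cons}}

\begin{proof}
The two forms of (ii) are equivalent, because $t\bar F(t)/2\le m(t)-m(t/2)$ and $t\bar F(t)/m(t)$ is the derivative of $\log m$ with respect to $\log t$.

\emph{Step 1: (ii) implies (iii).} For large $n$ there is $t_n\to\infty$ with $nm(t_n)=t_n$. For each $\delta\in(0,1)$, (ii) gives $n\bar F(\delta t_n)\to0$, so $\max_\ell\eps_\ell=o_p(t_n)$. The sum $\sum_\ell\min(\eps_\ell,t_n)$ has mean $t_n$. Its variance is at most $n\delta t_nm(t_n)+nt_n^2\bar F(\delta t_n)=t_n^2(\delta+o(1))$. As $\delta$ is arbitrary, $\sum_\ell\eps_\ell/t_n\convp1$. Comparable sizes now give (iii).

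\emph{Step 2: (iii) implies (i).} Case (E) of Assumption~\ref{ass:shock} holds with $\sigma_n^2\le C\max_\ell\hat\pi_\ell$. Apply Theorem~\ref{thm:exp}(i).

\emph{Step 3: (i) implies (ii).} Suppose (ii) fails, so that $t\bar F(t)\ge c\,m(t)$ along a sequence $t\to\infty$. Consecutive values of $N(N-1)$ have ratio tending to one. We can therefore find a subsequence of sample sizes, and thresholds $t=t_n$, with
\[
n\bar F(t)\to1,\qquad nm(t)\le Ct .
\]
Suppose first that $\limsup n\Pr(t<\eps\le At)>0$ for some $A>1$. Then Lemma~\ref{lem:tilt} applies along a further subsequence. Taking $\beta_1\ne\beta_0$ there contradicts (i).

Otherwise $n\Pr(t<\eps\le A_nt)\to0$ for some $A_n\to\infty$. With probability tending to $e^{-1}/2$, exactly two shocks exceed $t$. Given this event, their cells $(i,j)$ and $(i',j')$ form a uniformly distributed pair. Both shocks exceed $A_nt$ with probability approaching one, and the other flows have expected total $O(t)$. Write
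\[
w=\hat\pi_{ij},\quad w'=\hat\pi_{i'j'},\quad d=1-w-w',\quad T=x_{ij}+x_{i'j'}-x_{ij'}-x_{i'j}.
\]
By Lemma~\ref{lem:tetrad}, there is an event with probability bounded away from zero on which the four countries are distinct, $\|T\|\ge c$ and $d\le A_n^{-1/2}\min(w,w')$. We show that $\hat\beta$ lies on the boundary of $\B$ on this event when $n$ is large. This again contradicts (i).

Each country is absent from at least one of the two cells, so $\hat P_h+\hat Q_h<1$ for all $h$. Hence $\hat\gamma$ exists by Lemma~\ref{lem:scale}. It has the same margins as $\hat\pi$, so it puts mass at most $2d$ outside the block $\{i,i'\}\times\{j,j'\}$. With $s=\hat\gamma_{ij'}$, the margin constraints give
\[
\hat\gamma_{ij}=w-s+O(d),\qquad\hat\gamma_{i'j}=s+O(d),\qquad\hat\gamma_{i'j'}=w'-s+O(d).
\]
If $\hat\beta$ were interior, the first-order condition would read $0=\sum_\ell(\hat\pi_\ell-\hat\gamma_\ell)x_\ell=sT+O(d)$, so $s=O(d)$. But the fitted shares satisfy $\hat\gamma_{ij}\hat\gamma_{i'j'}=e^{T'\hat\beta}\hat\gamma_{ij'}\hat\gamma_{i'j}$. This would give $ww'(1+o(1))=O(d^2)$, which is false for large $n$.
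\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

Here and in the next subsection we use two published results on i.i.d.\ nondegenerate variables $Y_\ell$.
\begin{itemize}
\item \citet{OB}: $\max_{\ell\le n}Y_\ell^2/\sum_{\ell\le n}Y_\ell^2\convp0$ if and only if $Y_1$ lies in the Gaussian domain of attraction.
\item \citet{GGM}: $\sum_{\ell\le n}Y_\ell/(\sum_{\ell\le n}Y_\ell^2)^{1/2}\convd\mathcal N(0,1)$ if and only if $Y_1$ lies in that domain and has mean zero.
\end{itemize}

\begin{proof}[Proof of part (i)]
\emph{Step 1: Reduction to sums.} By Karamata's theorem, $m$ is slowly varying, $r_n\sim m(a_n)/(a_n\bar F(a_n))\to\infty$, and $n\E\min(\eps,a_n)^2=O(a_n^2)$. The number of shocks above $a_n$ is $O_p(1)$, and the largest is $O_p(a_n)$. Truncation at $a_n$ therefore gives
\[
\sum_\ell\eps_\ell=nm(a_n)+O_p(a_n),\qquad\sum_\ell\eps_\ell^2=O_p(a_n^2).
\]
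So $\bar\eps/m(a_n)\convp1$, and $\sigma_n=O_p(1/r_n)$ in case (E). Since $a_n=n^{1/\alpha+o(1)}$ and $\alpha<2$, we also have $\sqrt n\,m(a_n)/a_n\to0$. Now $z_\ell\tilde x_\ell=\kappa_\ell(\eps_\ell-\bar\eps)/(n\bar\eps)$ and $\sum_\ell\kappa_\ell=0$. Theorem~\ref{thm:exp} yields $\hat H\convp H$ and
\[
r_n(\hat\beta-\beta_0)=H^{-1}S_n+o_p(1),\qquad r_n^2\hat\Sigma=\Xi_n+o_p(1),
\]
where $S_n=a_n^{-1}\sum_\ell\kappa_\ell\eps_\ell$ and $\Xi_n=a_n^{-2}\sum_\ell\kappa_\ell\kappa_\ell'\eps_\ell^2$. Moreover $\sum_\ell y_\ell=n\bar\eps(1+Z)$, so $na_n^{-2}\hat\Omega_n=(1+o_p(1))r_n^2\hat\Sigma$. For the limits of $\hat\beta$, $\hat V$ and $\hat\Omega_n$ it remains to prove $(S_n,\Xi_n)\convd(S,\Xi)$.

\emph{Step 2: Characteristic functions.} Fix $u$ and $B$, and put
\[
\psi(v)=e^{\ii u'v+\ii v'Bv},\qquad h_\kappa(r)=\psi(r\kappa)-1-\ii(r\wedge1)u'\kappa,\qquad G(\kappa)=\int h_\kappa\,d\nu .
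\]
For $\|\kappa\|\le C$, the functions $h_\kappa(r)/(r^2\wedge1)$ are uniformly bounded, and they are equicontinuous on compact subsets of $(0,\infty)$. The finite measures $(r^2\wedge1)\,n\Pr(\eps/a_n\in dr)$ converge weakly on $(0,\infty)$ to $(r^2\wedge1)\nu(dr)$, by regular variation and Karamata's theorem. Hence, uniformly in $\|\kappa\|\le C$,
\begin{equation}\label{eq:one}
\E\psi(\kappa\eps/a_n)-1=\ii u'\kappa\,m(a_n)/a_n+n^{-1}\{G(\kappa)+o(1)\}.
\end{equation}
Take $\kappa=\kappa_\ell$ and sum over $\ell$. The squared moduli of \eqref{eq:one} sum to $o(1)$, and the first terms on the right sum to zero. The characteristic function of $(S_n,\Xi_n)$ is therefore $\exp\{n^{-1}\sum_\ell G(\kappa_\ell)+o(1)\}$. For $\kappa=s\theta$ with $s>0$ and $\|\theta\|=1$, a change of variables gives
\begin{equation}\label{eq:scaleG}
G(\kappa)=s^\alpha G(\theta)+\ii u'\kappa\int_1^{1/s}r^{-\alpha}dr .
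\end{equation}
For $\alpha=1$ the last term is $-\ii u'\kappa\log s$, and averaging over $\ell$ gives \eqref{eq:cf} in the limit. For $\alpha>1$ the right side equals $s^\alpha G_0(\theta)+\ii u'\kappa/(\alpha-1)$, where
\[
G_0(\theta)=\int\{\psi(r\theta)-1-\ii ru'\theta\}\,\nu(dr).
\]
The linear terms again sum to zero, and \eqref{eq:cf} follows. L\'evy's continuity theorem gives $(S_n,\Xi_n)\convd(S,\Xi)$.

\emph{Step 3: Properties of the limit.} Let $v'$ be the $k$-th row of $H^{-1}$. Since $\|\kappa_\ell\|\le C$ and $\mu_\ell\ge c$,
\[
\int(v'\theta)^2\,\Gamma(d\theta)\ge c\liminf n^{-1}\sum_\ell(v'\kappa_\ell)^2>0 .
\]
So $v'\Xi v$ is a nondegenerate positive stable variable, and the limit of $\hat t_k$ follows by continuous mapping.

Along a subsequence, the empirical law of the $\kappa_\ell$ converges to that of a bounded vector $\kappa$ with mean zero and $\E(v'\kappa)^2>0$. As $G$ is continuous, \eqref{eq:cf} equals $\E G(\kappa)$. Averaging \eqref{eq:one} over $\kappa$ shows that the limit of $\hat t_k$ is also the limit of the self-normalized sums of i.i.d.\ copies of $v'\kappa\,\eps$, with $\kappa$ independent of $\eps$. By dominated convergence, $\Pr(|v'\kappa|\eps>t)\sim\bar F(t)\,\E|v'\kappa|^\alpha$. This variable is outside the Gaussian domain, so the limit is not standard normal by \citet{GGM}.

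Finally let $\alpha=1$. The scalar case of \eqref{eq:scaleG} gives
\[
\int\{e^{\ii rt}-1-\ii t(r\wedge1)\}\,\nu(dr)=-c_1|t|-\ii t\log|t|+\ii c_2t
\]
with real constants $c_1>0$ and $c_2$. Also $\int\theta\,\Gamma(d\theta)=\lim n^{-1}\sum_\ell\kappa_\ell=0$. When $u=tv$ and $B=0$, the term in $t\log|t|$ therefore drops out of \eqref{eq:cf}. What remains is $-c_1|t|\int|v'\theta|\,\Gamma(d\theta)+\ii c_3t$ for a real constant $c_3$, which is a Cauchy exponent.
\end{proof}

\begin{proof}[Proof of part (ii)]
\emph{Step 1: The largest flows.} We use the order-statistics argument of \citet{LWZ}, keeping track of the cells. Let $\lambda_\ell=\mu_\ell^\alpha/\sum_{\ell'}\mu_{\ell'}^\alpha$ and $a_n'=a_n(n^{-1}\sum_\ell\mu_\ell^\alpha)^{1/\alpha}$. For fixed $t>0$, the uniform convergence theorem gives
\[
\Pr(y_\ell>a_n't)=\lambda_\ell t^{-\alpha}(1+o(1))\quad\text{uniformly in }\ell .
\]
Partition $(\delta,\infty)$ into finitely many intervals, and record for each cell which interval, if any, contains $y_\ell/a_n'$. This record is within total variation $o(1)$ of the corresponding counts of a Poisson process with intensity $\lambda\otimes\nu$, because the distance is $o(1/n)$ for each cell. In that process the ordered sizes are $\Upsilon_i^{-1/\alpha}$, and their cells are i.i.d.\ with law $\lambda$, independently of the sizes. By Karamata's theorem, the flows below $\delta a_n'$ have expected total at most $C\delta^{1-\alpha}a_n'$ for large $n$.

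Refine the partition and let $\delta\to0$. For each $K$, the $K$ largest shares and the $K\times K$ array of covariates in their rows and columns then converge jointly in distribution to $(W_i)_{i\le K}$ and $(X_{ij})_{i,j\le K}$. With probability approaching one, these $K$ cells involve $2K$ distinct countries. The share $d_{n,K}$ of all other cells converges in distribution to $\sum_{i>K}W_i$.

\emph{Step 2: Convergence of the objective.} Substitute $a_i=\log\hat P_i+f_i$ and $b_j=\log\hat Q_j+g_j$ in \eqref{eq:M}. Up to a term free of $\beta$, $M_n$ equals
\[
\tilde M_n(\beta)=\sup_{f,g}\sum_{i\ne j}\bigl\{\hat\pi_{ij}(x_{ij}'\beta+f_i+g_j)-\hat P_i\hat Q_j\exp(x_{ij}'\beta+f_i+g_j)\bigr\}.
\]
Let $\tilde M_n^R$ and $M_\infty^R$ be the suprema restricted to $|f_i|,|g_j|\le R$. If the two largest cells involve four countries, then $1-\hat P_h-\hat Q_h$ is at least the second largest share, for every $h$. Since $W_2>0$ almost surely, Lemma~\ref{lem:scale} gives
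\begin{equation}\label{eq:R}
\lim_{R\to\infty}\liminf_n\Pr\bigl(\tilde M_n=\tilde M_n^R\text{ on }\B\bigr)=1 .
\end{equation}
Next let $L$ bound $|X_{ij}'\beta|$ on $\B$. In \eqref{eq:Minf}, the best $f$ for a given $g$ is $f_i=-\log\sum_jW_j\exp(X_{ij}'\beta+g_j)$, whose range has length at most $2L$. After shifting $f$ and $g$ in opposite directions, $|f_i|\le L$. The best $g$ for this $f$ has $|g_j|\le2L$. Hence $M_\infty=M_\infty^R$ for $R\ge2L$.

Let $\Phi_{K,R}$ be defined like $M_\infty^R$, but with all indices at most $K$. It is a continuous map from $K$ weights and $K^2$ covariate vectors into $C(\B)$. Evaluated at the limit variables, it is uniformly within $C_R\sum_{i>K}W_i$ of $M_\infty^R$. Evaluated at the $K$ largest sample cells, it is uniformly within $C_Rd_{n,K}$ of $\tilde M_n^R$ when their countries are distinct. Indeed, removing the other cells changes each of $\hat\pi$, $\hat P$ and $\hat Q$ by $d_{n,K}$ in $\ell_1$. Letting $n\to\infty$ and then $K\to\infty$ gives $\tilde M_n^R\convd M_\infty^R$ in $C(\B)$. With \eqref{eq:R}, we obtain $\tilde M_n\convd M_\infty$.

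\emph{Step 3: Uniqueness and support.} The supremum in $M_\infty^R$ is attained, by compactness in the product topology and dominated convergence. Suppose $\beta$ and $\beta'$ both maximize $M_\infty$. By strict convexity of the exponential, their optimal indices $X_{ij}'\beta+f_i+g_j$ coincide for all $i$ and $j$. So $\beta-\beta'$ is orthogonal to every vector
\[
X_{2i-1,2i-1}+X_{2i,2i}-X_{2i-1,2i}-X_{2i,2i-1},\qquad i\ge1 .
\]
These vectors are i.i.d. Their law is not carried by a proper linear subspace, by Lemma~\ref{lem:tetrad}, the bound $\lambda_\ell\ge c/n$ and the portmanteau theorem. They therefore span $\R^p$ almost surely, and $\beta=\beta'$.

Under uniform convergence on a compact set, maximizers converge to the unique maximizer of a continuous limit. Hence $\hat\beta\convd\beta^\ast$. Finally, Lemma~\ref{lem:tilt} applies with $t=a_n$ and $A=2$, because $nm(a_n)=O(a_n)$ for $\alpha<1$. By the portmanteau theorem, $\beta^\ast$ falls with positive probability in every closed ball of positive radius centered in the interior of $\B$. Its support is thus $\B$.
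\end{proof}

\subsection{Proof of Theorem~\ref{thm:dan}}

\begin{proof}
A law in the Gaussian domain has a finite mean. By Theorem~\ref{thm:cons}, we may therefore assume in both directions that PPML is consistent and $\sigma_n\convp0$.

\emph{Step 1: Reduction to an i.i.d.\ self-normalized sum.} Put $v_\ell=[H_n^{-1}\kappa_\ell]_k$. These numbers are bounded and sum to zero, and their mean square is bounded away from zero. Their limit law is thus that of a bounded variable $\xi$ with mean zero and variance $\varsigma^2>0$. Let $e$ be the vector $(\eps_\ell-\bar\eps)_\ell$ scaled to unit length. It is defined with probability approaching one, and we set it to zero otherwise. Theorem~\ref{thm:exp} gives
\begin{equation}\label{eq:t}
\hat t_k=\frac{\sum_\ell v_\ell e_\ell+o_p(1)}{\bigl(\sum_\ell v_\ell^2e_\ell^2+o_p(1)\bigr)^{1/2}} .
\end{equation}
We use the coupling of \citet{Haj}. Draw i.i.d.\ copies $\xi_1,\dots,\xi_n$ of $\xi$, independent of the shocks, and number the cells so that $(v_\ell)$ is ordered like $(\xi_\ell)$. The renumbered shocks are still i.i.d.\ and independent of the $\xi_\ell$. The empirical laws of $(v_\ell)$ and $(\xi_\ell)$ have the same limit on a compact interval, so $n^{-1}\sum_\ell(v_\ell-\xi_\ell)^2\convp0$. The vector $e$ is exchangeable and sums to zero. Conditionally on the $\xi_\ell$, therefore,
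\[
\E\Bigl(\sum_\ell(v_\ell-\xi_\ell)e_\ell\Bigr)^2\le\frac{\sum_\ell(v_\ell-\xi_\ell)^2}{n-1},\qquad
\E\sum_\ell|v_\ell^2-\xi_\ell^2|e_\ell^2\le\frac Cn\sum_\ell|v_\ell-\xi_\ell| .
\]
So we may replace $v_\ell$ by $\xi_\ell$ in \eqref{eq:t}.

Let $\eps^\circ_\ell=\eps_\ell-\E\eps$ if $\E\eps^2<\infty$, and $\eps^\circ_\ell=\eps_\ell$ otherwise. Put $\vartheta=\eps^\circ/\|\eps^\circ\|_2$. In both cases $n^{-1/2}\sum_\ell\vartheta_\ell\convp0$. In the first case this is the law of large numbers. In the second it follows from $\|\eps\|_2/\sqrt n\convp\infty$ and the bound $\sum_\ell\eps_\ell\le nK+\#\{\ell:\eps_\ell>K\}^{1/2}\|\eps\|_2$, with $K$ large. Hence $\|e-\vartheta\|_2\convp0$. Since the $\xi_\ell$ are bounded, centered and independent of the shocks,
\[
\hat t_k=\frac{A_n+o_p(1)}{(B_n+o_p(1))^{1/2}},\qquad A_n=\sum_\ell\xi_\ell\vartheta_\ell,\qquad B_n=\sum_\ell\xi_\ell^2\vartheta_\ell^2 .
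\]
Renumber once more, using only the shocks, so that $\vartheta_1^2\ge\vartheta_2^2\ge\cdots$. The $\xi_\ell$ remain i.i.d.\ and independent of $\vartheta$.

\emph{Step 2: Sufficiency.} If $F$ is in the Gaussian domain, then $\vartheta_1\convp0$ by \citet{OB}. Condition on $\vartheta$. Lindeberg's theorem gives $A_n\convd\mathcal N(0,\varsigma^2)$, and Chebyshev's inequality gives $B_n\convp\varsigma^2$.

\emph{Step 3: Necessity.} Suppose $\hat t_k\convd\mathcal N(0,1)$. We first show that $1/B_n=O_p(1)$. Markov's inequality, applied to $\sum_\ell\vartheta_\ell^2\1\{|\xi_\ell|<\delta\}$, gives $\Pr(B_n<\delta^2/2)\le2\Pr(|\xi|<\delta)+o(1)$. This settles the case $\Pr(\xi=0)=0$.

Let $\Pr(\xi=0)>0$, and put $q=\Pr(|\xi|\ge\varsigma)>0$ and $R_K=\sum_{\ell>K}\vartheta_\ell^2$. We claim that $1/R_K=O_p(1)$ for each $K\ge1$. If not, there are $\delta_n\to0$ such that $\Pr(R_K\le\delta_n)$ stays away from zero along a subsequence. Intersect this event with the independent event $\{|\xi_1|\ge\varsigma,\ \xi_2=\dots=\xi_K=0\}$. On the intersection,
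\[
\vartheta_1^2\ge(1-\delta_n)/K,\qquad A_n=\xi_1\vartheta_1+o_p(1),\qquad B_n=\xi_1^2\vartheta_1^2+o(1).
\]
So $|\hat t_k|=1+o_p(1)$ on an event of nonvanishing probability. A normal limit excludes this, which proves the claim.

By the strong law, with probability arbitrarily close to one for large $K$, we have $\#\{\ell\le j:|\xi_\ell|\ge\varsigma\}\ge\frac q2(j-K)$ for all $j$. Since $\vartheta_\ell^2$ is nonincreasing, summation by parts then gives $B_n\ge\frac q2\varsigma^2R_K$. Hence $1/B_n=O_p(1)$ in this case too.

It follows that $A_n/B_n^{1/2}\convd\mathcal N(0,1)$. This ratio is the self-normalized sum of $n$ i.i.d.\ copies of $\xi\eps^\circ$. The theorems of \citet{GGM} and \citet{OB} give $\max_\ell\xi_\ell^2\vartheta_\ell^2/B_n\convp0$. As $B_n\le C$, we get $\xi_1\vartheta_1\convp0$, and then $\vartheta_1\convp0$ by independence. By \citet{OB} again, $F$ lies in the Gaussian domain.
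\end{proof}

\subsection{Proof of Theorem~\ref{thm:size}}

\begin{proof}
Take $b_n=1$ and $\eta_\ell=\eps_\ell-1$, so that $z_\ell=\pi_\ell\eta_\ell$.

\emph{(i)} Split $\eta_\ell$ at $|\eta_\ell|=K$ and center both parts. For $|g_\ell|\le1$,
\[
\E\Bigl|\sum_\ell g_\ell z_\ell\Bigr|\le K\sqrt{\rho_n}+2\sup_{N,\ell}\E\bigl[|\eta_\ell|\1\{|\eta_\ell|>K\}\bigr].
\]
With $K=\rho_n^{-1/4}$ the right side tends to zero. It serves as $\sigma_n$ in case (I), and Theorem~\ref{thm:exp} gives consistency.

\emph{(ii)} We have $\|\pi\|_\alpha^\alpha\le\rho_n^{\alpha-1}\to0$. Lemma~\ref{lem:weak} verifies case (I) with $\sigma_n=\|\pi\|_\alpha$.

By (ii), for the last two parts it is enough to find the joint limit of $\sum_\ell w_\ell\eta_\ell$ and $\sum_\ell w_\ell w_\ell'\eta_\ell^2$.

\emph{(iii)} Use $\psi$ and $G_0$ from Appendix~\ref{app:limit}. For unit $\theta$, we have $|\psi(r\theta)-1-\ii ru'\theta|\le C(r^2\wedge|r|)$. As $s\downarrow0$, the tails $s^{-\alpha}\Pr(s\eta>r)$ converge to $c_\ast r^{-\alpha}$ and are bounded by $Cr^{-\alpha}$. So the measures $(r^2\wedge r)s^{-\alpha}\Pr(s\eta\in dr)$ converge weakly on $(0,\infty)$ to $c_\ast(r^2\wedge r)\nu(dr)$. Negative values of $\eta$ contribute only $O(s^2)$ to the expectation below, because $\eta\ge-1$. Since $\E\eta=0$, we obtain, uniformly in $\theta$,
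\[
\E\psi(s\theta\eta)-1=\E\bigl[\psi(s\theta\eta)-1-\ii s\eta\,u'\theta\bigr]=c_\ast s^\alpha\{G_0(\theta)+o(1)\}.
\]
Now $\sum_\ell\|w_\ell\|^\alpha\le C$ and $\max_\ell\|w_\ell\|\to0$. Hence $\prod_\ell\E\psi(w_\ell\eta_\ell)\to\exp\int G_0\,d\Gamma$, which is \eqref{eq:cf}.

\emph{(iv)} Realize the shocks for all $N$ on one infinite array. By Lemma~\ref{lem:weak}, the series defining $S$ and $\Xi$ converge in probability. The same lemma gives
\[
\sum_\ell(w_\ell-w_\ell^\infty)\eta_\ell\convp0,\qquad\sum_\ell\|w_\ell-w_\ell^\infty\|^2\eta_\ell^2\convp0 .
\]
The first limit handles the linear sum. The second handles the quadratic sum, by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Technical Lemmas}\label{app:lemmas}

The first two lemmas are deterministic. In them $P$ and $Q$ are arbitrary probability vectors, and row and column indices range over their supports. The existence statement in Lemma~\ref{lem:scale} is classical. The bounds in both lemmas adapt those of \citet{RS} to tables with a missing diagonal.

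\begin{lemma}[Scaling]\label{lem:scale}
Let $\Lambda^{-1}\le K_{ij}\le\Lambda$ for $i\ne j$, and suppose $P_h+Q_h\le1-\delta$ for all $h$, where $\delta>0$. There is a unique table of the form $\gamma_{ij}=K_{ij}e^{a_i+b_j}$ with margins $P$ and $Q$. It can be written as $P_iQ_jK_{ij}e^{f_i+g_j}$ with $|f_i|,|g_j|\le R$, where $R$ depends only on $\delta$ and $\Lambda$.
\end{lemma}

\begin{proof}
Such tables correspond to minimizers of the convex function
\[
\sum_{i\ne j}K_{ij}e^{a_i+b_j}-\sum_iP_ia_i-\sum_jQ_jb_j ,
\]
which is constant in the direction $(\1,-\1)$. The table is unique by strict convexity of the exponential. A minimizer exists if the function tends to infinity along every ray outside the span of $(\1,-\1)$.

Suppose it does not tend to infinity in the direction $(a,b)$. Then $a_i+b_j\le0$ for $i\ne j$, and $P'a+Q'b\ge0$. Let $t=\max a+\max b$. If $t>0$, both maxima are attained at the same index $h$, and $a_i\le a_h-t$ and $b_j\le b_h-t$ for $i,j\ne h$. This gives $P'a+Q'b\le t(P_h+Q_h-1)<0$, a contradiction. So $0\le P'a+Q'b\le t\le0$, which forces $(a,b)$ into the span of $(\1,-\1)$. This proves existence.

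Write $\gamma_{ij}=\zeta K_{ij}u_iw_j$ with probability vectors $u$ and $w$. Then $\zeta\ge1/\Lambda$. For every $h$, the mass outside row $h$ and column $h$ is $1-P_h-Q_h$, so
\begin{equation}\label{eq:out}
\delta\le\Lambda\zeta(1-u_h)(1-w_h).
\end{equation}
The total mass is one, so $\zeta\sum_iu_i(1-w_i)\le\Lambda$. Let $h$ maximize $w$. Then $w_i\le1/2$ for $i\ne h$, so the last sum is at least $(1-u_h)/2$. It is also at least $1-w_h$. Hence $\zeta^2(1-u_h)(1-w_h)\le2\Lambda^2$, and \eqref{eq:out} gives $\zeta\le2\Lambda^3/\delta$. By \eqref{eq:out} again, every $1-u_h$ and every $1-w_h$ is at least $\delta^2/(2\Lambda^4)$. So $P_i/u_i=\zeta\sum_{j\ne i}K_{ij}w_j$ is bounded above and away from zero in terms of $\delta$ and $\Lambda$. The same holds for $Q_j/w_j$.
\end{proof}

\begin{lemma}[Additive fits]\label{lem:fit}
Suppose all entries of $P$ and $Q$ are at most $1/4$.
\begin{enumerate}
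\item[(i)] If $Q'b=0$, then $\sum_{i\ne j}P_iQ_j(a_i+b_j)^2\ge\frac12(\|a\|_P^2+\|b\|_Q^2)$.
\item[(ii)] Let $\gamma$ be a table with margins $P$ and $Q$ and with $c\le\gamma_{ij}/(P_iQ_j)\le C$. Let an array $h$ have $\gamma$-weighted row means $h^{\rm r}_i$ and column means $h^{\rm c}_j$. Its $\gamma$-weighted additive fit satisfies
\[
|a_i+b_j|\le|h_i^{\rm r}|+|h_j^{\rm c}|+C'\bigl(\|h^{\rm r}\|_P+\|h^{\rm c}\|_Q\bigr),
\]
where $C'$ depends only on $c$ and $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The sum over all $i$ and $j$ equals $\|a\|_P^2+\|b\|_Q^2$. The diagonal contributes at most $2\sum_iP_iQ_i(a_i^2+b_i^2)$, which is at most half of that.

(ii) Normalize $Q'b=0$. The normal equations give
\[
\sum_{i\ne j}\gamma_{ij}(a_i+b_j)^2=\sum_iP_ih_i^{\rm r}a_i+\sum_jQ_jh_j^{\rm c}b_j .
\]
By (i), $\|a\|_P+\|b\|_Q$ is at most a constant times $\|h^{\rm r}\|_P+\|h^{\rm c}\|_Q$. The equation for row $i$ reads $a_i=h_i^{\rm r}-\sum_j\gamma_{ij}b_j/P_i$, so $|a_i|\le|h_i^{\rm r}|+C\|b\|_Q$. Columns are symmetric.
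\end{proof}

\begin{lemma}[Forms]\label{lem:forms}
Under Assumption~\ref{ass:shock}, every form $\Psi$ of degree $d$ satisfies $\Psi(z)=O_p(\sigma_n^d)$ and $\Psi(\Delta)=O_p(\sigma_n^d)$.
\end{lemma}

\begin{proof}
\emph{Case (E).} Write $z_\ell=\mu_\ell v_\ell$ with $v_\ell=(\eps_\ell-\bar\eps)/(n\bar\eps)$, and absorb the bounded $\mu_\ell$ into the coefficients. Condition on the unordered values of the shocks, so that $v$ is a uniformly permuted vector. Expand $\E\Psi(z)^2$, and group the $2d$ indices by their pattern of equalities. A pattern with blocks of sizes $d_1,\dots,d_r$ contributes at most
\[
C\,n(n-1)\cdots(n-r+1)\,\bigl|\E v_1^{d_1}\cdots v_r^{d_r}\bigr|
=C\Bigl|\sum_{\ell_1,\dots,\ell_r\text{ distinct}}v_{\ell_1}^{d_1}\cdots v_{\ell_r}^{d_r}\Bigr| .
\]
By inclusion and exclusion, the last sum is a fixed linear combination of products of power sums $\sum_\ell v_\ell^j$, and each product has total degree $2d$. The power sum is zero for $j=1$, and it is at most $\sigma_n^j$ in absolute value for $j\ge2$. The conditional second moment of $\Psi(z)$ is thus at most $C\sigma_n^{2d}$.

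\emph{Case (I).} Put $\zeta_\ell=z_\ell/\sigma_n$. The sums $\sum_\ell g_\ell\zeta_\ell$ are tight uniformly over $|g_\ell|\le1$, since otherwise we could select a triangular array that violates (I). We may therefore take the $g_\ell$ to be independent random signs. Given $\zeta$, the Paley--Zygmund inequality shows that $(\sum_\ell g_\ell\zeta_\ell)^2\ge\frac12\sum_\ell\zeta_\ell^2$ with probability at least $1/12$. Hence $\sum_\ell\zeta_\ell^2=O_p(1)$.

Fix $\delta\in(0,1/2)$, and choose $K$ with $\Pr(\max_\ell|\zeta_\ell|>K)\le\delta$ for large $n$. Let $\bar\zeta_\ell=\zeta_\ell\1\{|\zeta_\ell|\le K\}$. The sum $\sum_\ell\bar\zeta_\ell^2$ is tight, and its variance is at most $K^2$ times its mean. By Chebyshev's inequality, its mean is bounded. Next take $g_\ell=\operatorname{sgn}\E\bar\zeta_\ell$. Then $\sum_\ell g_\ell\bar\zeta_\ell=\sum_\ell|\E\bar\zeta_\ell|+O_p(1)$. With probability at least $1/2$, the left side equals the tight sum $\sum_\ell g_\ell\zeta_\ell$. So $\sum_\ell|\E\bar\zeta_\ell|$ is bounded as well.

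Thus $\sum_\ell|\E\bar\zeta_\ell^j|$ is bounded for each $j\ge1$. By independence, a pattern with block sizes $d_1,\dots,d_r$ contributes at most $C\prod_{s\le r}\sum_\ell|\E\bar\zeta_\ell^{d_s}|$ to $\E\Psi(\bar\zeta)^2$, which is therefore bounded. Since $\zeta=\bar\zeta$ with probability at least $1-\delta$ and $\delta$ is arbitrary, $\Psi(\zeta)=O_p(1)$.

\emph{Passage to $\Delta$.} The map $z\mapsto\Psi(z-Z\pi)$ is a form whose coefficient bound is at most $2^d$ times that of $\Psi$. Also $1/(1+Z)=O_p(1)$, because $1+Z\ge c$ in case (E) and $Z\convp0$ in case (I). Now apply \eqref{eq:Dz}.
\end{proof}

\begin{lemma}[Double differences]\label{lem:tetrad}
Suppose Assumption~\ref{ass:design} holds and sizes are comparable. There is $c>0$ such that, for all large $N$ and all unit vectors $v$, at least $cn^2$ pairs of cells $(i,j),(i',j')$ involve four distinct countries and satisfy $|v'(x_{ij}+x_{i'j'}-x_{ij'}-x_{i'j})|\ge c$.
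\end{lemma}

\begin{proof}
Set $x_{ii}=0$. For fixed $(i',j')$, the double difference equals $v'x_{ij}$ minus an additive array. Its $\pi$-weighted mean square over $(i,j)$ is therefore at least $v'H_nv$. Since $\pi_\ell\le C/n$, its unweighted mean square over all pairs of cells is bounded away from zero. The double difference is bounded, so it exceeds a positive constant in absolute value on a fixed fraction of the pairs. Only a fraction $O(1/N)$ of the pairs repeat a country.
\end{proof}

\begin{lemma}[Large shocks can imitate any parameter]\label{lem:tilt}
Suppose Assumption~\ref{ass:design} holds, sizes are comparable and the shocks are i.i.d. Suppose that, along a subsequence, there are thresholds $t=t_n>0$ and a constant $A>1$ with
\[
nm(t)\le Ct,\qquad n\Pr(t<\eps\le At)\ge c .
\]
Then $\liminf\Pr(\|\hat\beta-\beta_1\|<r)>0$ along that subsequence, for every interior point $\beta_1$ of $\B$ and every $r>0$.
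\end{lemma}

\begin{proof}
Let $\pi^1$ be the table proportional to $\exp(x_\ell'\beta_1)$. Its entries are comparable to those of $\pi$, and $v'H_nv$ is the minimum of a weighted sum of squares. So $\pi^1$ satisfies Assumption~\ref{ass:design}, with true parameter $\beta_1$.

Let $F_0$ be the law of $\eps$ given $\eps\le t$. Let $F_1$ be its law given $t<\eps\le At$, with mean $t_1\in[t,At]$. Take any $K=K_n\to\infty$ with $K=o(n)$, and put $q_\ell=K\pi_\ell^1/\mu_\ell\le CK/n$. Under a new measure $\Pr^\ast$, let the shocks be independent with laws $(1-q_\ell)F_0+q_\ell F_1$.

Under $\Pr^\ast$, the variables $y_\ell\1\{\eps_\ell>t\}/(Kt_1)$ have means $\pi_\ell^1$ and total variance at most $C/K$. The variables $y_\ell\1\{\eps_\ell\le t\}/(Kt_1)$ have total mean at most $Cnm(t)/(Kt)\le C/K$. Hence, for $|g_\ell|\le1$,
\[
\sum_\ell g_\ell\Bigl(\frac{y_\ell}{Kt_1}-\pi_\ell^1\Bigr)=O_p(K^{-1/2}).
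\]
This is case (I) for the design $\pi^1$, with shocks $y_\ell/(n\pi_\ell^1)$, $b_n=Kt_1/n$ and $\sigma_n=K^{-1/2}$. By Theorem~\ref{thm:exp}, the event $\mathcal E_n=\{\|\hat\beta-\beta_1\|<r\}$ has $\Pr^\ast(\mathcal E_n)\to1$.

Since $n\bar F(t)\le nm(t)/t\le C$, the second moment of the likelihood ratio under the original measure is
\[
\prod_\ell\Bigl\{\frac{(1-q_\ell)^2}{1-\bar F(t)}+\frac{q_\ell^2}{\Pr(t<\eps\le At)}\Bigr\}\le\Bigl(1+\frac{CK^2}{n}\Bigr)^n\le e^{CK^2}.
\]
By the Cauchy--Schwarz inequality, $\Pr^\ast(\mathcal E_n)^2\le e^{CK^2}\Pr(\mathcal E_n)$. If $\Pr(\mathcal E_n)\to0$ along a further subsequence, we can let $K$ grow so slowly that the right side tends to zero. This contradicts $\Pr^\ast(\mathcal E_n)\to1$.
\end{proof}

The last lemma is a standard truncation bound.

\begin{lemma}[Weighted sums]\label{lem:weak}
Let $\eta_\ell$ be independent and centered, with $\Pr(|\eta_\ell|>t)\le Ct^{-\alpha}$ for all $t>0$, where $\alpha\in(1,2)$. For any finite family of vectors $w_\ell$ and any $t>0$,
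\[
\Pr\Bigl(\Bigl\|\sum_\ell w_\ell\eta_\ell\Bigr\|>t\Bigr)+\Pr\Bigl(\sum_\ell\|w_\ell\|^2\eta_\ell^2>t^2\Bigr)\le C't^{-\alpha}\sum_\ell\|w_\ell\|^\alpha ,
\]
where $C'$ depends only on $C$ and $\alpha$.
\end{lemma}

\begin{proof}
Let $q=t^{-\alpha}\sum_\ell\|w_\ell\|^\alpha$. We may assume $q\le1$. Replace $w_\ell\eta_\ell$ by zero when its norm exceeds $t$. This changes some term with probability at most $Cq$. Integrating the tail bound shows that the truncated terms have total second moment $O(qt^2)$. Since the original terms are centered, it also shows that the norms of the truncated means sum to $O(qt)$. The truncated sum thus has second moment $O(qt^2)$. Markov's inequality gives both bounds.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Andrade et~al.(2024)]{APP}
Andrade, F., Peyr\'e, G., and Poon, C. (2024). Sparsistency for inverse optimal transport. arXiv:2310.05461.

\bibitem[Bingham et~al.(1987)]{BGT}
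Bingham, N.~H., Goldie, C.~M., and Teugels, J.~L. (1987). \emph{Regular Variation}. Cambridge University Press.

\bibitem[Breiman(1965)]{Brei}
Breiman, L. (1965). On some limit theorems similar to the arc-sin law. \emph{Theory of Probability and Its Applications}, 10:323--331.

\bibitem[Duan et~al.(2026)]{DLP}
Duan, D., Lyu, H., and Powell, W. (2026). Scaling limit of Sinkhorn-rescaled random matrices via stability of static Schr\"odinger bridges. arXiv:2604.23461.

\bibitem[Dupuy and Galichon(2014)]{DG}
Dupuy, A. and Galichon, A. (2014). Personality traits and the marriage market. \emph{Journal of Political Economy}, 122:1271--1319.

\bibitem[Egger et~al.(2026)]{EJW}
Egger, P.~H., Ji, T., and Wang, Y. (2026). PPML and heavy-tailed trade and factor flows: Why standard inference fails and how to fix it. arXiv:2609.18750. Revised as ``The log of gravity under heavy tails: Why standard inference fails and how to fix it.''

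\bibitem[Fally(2015)]{Fally}
Fally, T. (2015). Structural gravity and fixed effects. \emph{Journal of International Economics}, 97:76--85.

\bibitem[Fern\'andez-Val and Weidner(2016)]{FVW}
Fern\'andez-Val, I. and Weidner, M. (2016). Individual and time effects in nonlinear panel models with large $N$, $T$. \emph{Journal of Econometrics}, 192:291--312.

\bibitem[Gabaix(2011)]{Gab}
Gabaix, X. (2011). The granular origins of aggregate fluctuations. \emph{Econometrica}, 79:733--772.

\bibitem[Galichon and Henry(2026)]{GH}
Galichon, A. and Henry, M. (2026). An econometrician's guide to optimal transport. arXiv:2604.04227.

\bibitem[Gin\'e et~al.(1997)]{GGM}
Gin\'e, E., G\"otze, F., and Mason, D.~M. (1997). When is the Student $t$-statistic asymptotically standard normal? \emph{Annals of Probability}, 25:1514--1531.

\bibitem[H\'ajek(1961)]{Haj}
H\'ajek, J. (1961). Some extensions of the Wald--Wolfowitz--Noether theorem. \emph{Annals of Mathematical Statistics}, 32:506--523.

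\bibitem[Jochmans(2017)]{Joch}
Jochmans, K. (2017). Two-way models for gravity. \emph{Review of Economics and Statistics}, 99:478--485.

\bibitem[Landa(2020)]{Landa}
Landa, B. (2020). Scaling positive random matrices: Concentration and asymptotic convergence. arXiv:2012.06393.

\bibitem[LePage et~al.(1981)]{LWZ}
LePage, R., Woodroofe, M., and Zinn, J. (1981). Convergence to a stable distribution via order statistics. \emph{Annals of Probability}, 9:624--632.

\bibitem[Logan et~al.(1973)]{LMRS}
Logan, B.~F., Mallows, C.~L., Rice, S.~O., and Shepp, L.~A. (1973). Limit distributions of self-normalized sums. \emph{Annals of Probability}, 1:788--809.

\bibitem[Mason and Zinn(2005)]{MZ}
Mason, D.~M. and Zinn, J. (2005). When does a randomly weighted self-normalized sum converge in distribution? \emph{Electronic Communications in Probability}, 10:70--81.

\bibitem[O'Brien(1980)]{OB}
O'Brien, G.~L. (1980). A limit theorem for sample maxima and heavy branches in Galton--Watson trees. \emph{Journal of Applied Probability}, 17:539--545.

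\bibitem[Rigollet and Stromme(2022)]{RS}
Rigollet, P. and Stromme, A.~J. (2022). On the sample complexity of entropic optimal transport. arXiv:2206.13472.

\bibitem[Santos~Silva and Tenreyro(2006)]{SST}
Santos~Silva, J.~M.~C. and Tenreyro, S. (2006). The log of gravity. \emph{Review of Economics and Statistics}, 88:641--658.

\bibitem[Sinkhorn(1967)]{Sink}
Sinkhorn, R. (1967). Diagonal equivalence to matrices with prescribed row and column sums. \emph{American Mathematical Monthly}, 74:402--405.

\bibitem[Weidner and Zylkin(2021)]{WZ}
Weidner, M. and Zylkin, T. (2021). Bias and consistency in three-way gravity models. \emph{Journal of International Economics}, 132:103513.

\end{thebibliography}

\end{document}
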